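# The Memorization-Dilation Law: Neural Collapse Under Label Noise in Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that memorizes corrupted labels spreads out the representations of unseen data. This dilation has been studied in a model that postulates a relation between the two effects. We derive such a relation for two-layer ReLU networks. For binary classification on the sphere $S^d$, $d\ge4$, at a small noise level $\eta$, we determine the least weight norm needed to memorize all labels at a prescribed test dilation, including its leading constant. The number of memorized labels per unit of squared norm is an affine function of the logarithm of the dilation. The law separates label smoothing from cross-entropy. With small weight decay, every global minimizer of the label smoothing loss has dilation at most $\eta^{1/2-o(1)}$, whereas every global minimizer of the cross-entropy loss has dilation at least $\eta^{o(1)}$. Both fit every corrupted label, and both have vanishing test error.

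## 1 Introduction

*Neural collapse* (NC) describes the geometry that classifiers reach late in training (Papyan et al., 2020). Its basic ingredient is variability collapse: the representations within a class concentrate at their mean. Most of the theory concerns the training set. For generalization one needs to know whether unseen data collapse too, and how this depends on the loss and on errors in the labels.

Nguyen et al. (2023) observed that memorizing corrupted labels degrades the collapse of test data, and called this *dilation*. Their *memorization-dilation* (MD) model treats the features as free variables. It assumes that dilation is proportional to memorization, with a slope independent of the loss. Under this assumption they proved that label smoothing (LS) dilates less than cross-entropy (CE), for two classes and low noise. The model contains no network, so two questions remain. What relation between memorization and dilation does a network impose? And does LS dilate less than CE when a network is trained?

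We answer both for two-layer ReLU networks on the sphere. Suppose that $m\approx\eta n$ of $n$ labels are corrupted. Let $R$ be the least norm of a network that fits all labels with margin one and has test dilation at most $\sigma$. In a range of $\eta$ and $\sigma$ specified below, we prove
$$
m=(1+o(1))\,\frac{R^2}{2\kappa^2n^{3/d}}\Big(\log\frac1\eta-\frac{2d+3}{d+3}\,\log\frac1\sigma\Big),
$$
where $\kappa$ depends only on $d$. Every power of $\eta$ gained in collapse therefore costs a constant factor in norm. CE with small weight decay minimizes the norm, so it does not collapse at any polynomial rate. LS pays a larger norm and collapses at least at the rate $\sqrt\eta$, up to logarithms.

## 2 Related Work

NC was first explained through unconstrained features (Mixon et al., 2020; Zhu et al., 2021). In that model CE and LS have the same optimal geometry (Zhou et al., 2022), and there are no test data. Later work treats actual networks (Hong & Ling, 2024; Jacot et al., 2024; Wu & Mondelli, 2025), with collapse measured on the training set. Hui et al. (2022) stressed that collapse on test data is a different property and can fail.

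Müller et al. (2019) observed that LS produces tighter clusters. Guo et al. (2025) found stronger collapse under LS in experiments and compared the conditioning of the two losses with unconstrained features. Beck et al. (2026) analyzed this clustering for linear classifiers. For sufficiently overparameterized linear models, margin maximization and label interpolation coincide (Muthukumar et al., 2021). Our setting shows the opposite behavior. To our knowledge, no earlier result separates the test collapse of CE and LS in a nonlinear network under label noise.

Interpolation of noisy labels in fixed dimension has been studied for univariate ReLU networks (Kornowski et al., 2023; Joshi et al., 2023) and for Sobolev norms (Rakhlin & Zhai, 2019; Buchholz, 2022; Karhadkar et al., 2026). These works bound the test error. We take the use of small disjoint bumps from the second group.

Three further ideas come from earlier work. The harmonic analysis of ReLU networks on the sphere, and their link to zonoids, follow Bach (2017). Small weight decay with CE maximizes the margin (Rosset et al., 2003; Wei et al., 2019). An $\ell^1$ norm can fit noise at a cost reduced by the square root of a logarithm, as is known for Gaussian designs (Wojtaszczyk, 2010; Wang et al., 2022).

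## 3 Two-layer networks with noisy labels

Let $\mu$ be the uniform probability measure on $S=S^d\subset\mathbb R^{d+1}$. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one.

**Assumption 3.1.**

1. The dimension $d\ge4$ is fixed, and $x_1,\dots,x_n$ are independent with law $\mu$.
2. The true label $y^*:S\to\{\pm1\}$ is a fixed even function, and both classes have positive measure. The $r$-neighborhood of the class boundary has measure $O(r)$.
3. Each observed label $y_i$ is $y^*(x_i)$, flipped independently with probability $\eta=\eta_n$. We require $\log(1/\eta)/\log\log n\to\infty$ and $\eta\ge n^{-\beta}$, where $\beta=\beta(d)>0$ is a small constant.

An example is the XOR problem, where $y^*$ is the sign of the product of two coordinates. We write $m$ for the number of flipped labels.

The network has nonnegative features $(w_j\cdot x)_+$ and logit $f(x)=\sum_j a_j(w_j\cdot x)_+$, with any width of at least $n+1$. Such a logit is an even function plus a linear one, which is why we take $y^*$ even. Training means solving
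$$
\min_{a,w}\ \frac1n\sum_{i=1}^n\ell_\alpha\big(y_if(x_i)\big)+\frac\lambda2\sum_j\big(a_j^2+|w_j|^2\big),\tag{$\mathcal P_\alpha$}
$$
where $\ell_\alpha(u)=(1-\frac\alpha2)\log(1+e^{-u})+\frac\alpha2\log(1+e^u)$. The choice $\alpha=0$ is CE, and a fixed $\alpha\in(0,1)$ is LS.

Weight decay corresponds to the variation norm
$$
\|f\|_V=\inf\Big\{\|a\|_{TV}: f(x)=\int_S(w\cdot x)_+\,da(w)\Big\}.
$$
Indeed, $\frac12(a_j^2+|w_j|^2)\ge|a_j||w_j|$, with equality after rescaling. By Carathéodory's theorem, $n+1$ neurons reproduce the training logits of any measure $a$ at no larger cost. Hence a global minimizer of $(\mathcal P_\alpha)$ minimizes the empirical loss plus $\lambda\|f\|_V$ over all $f$.

**Definition 3.2 (Dilation).** Let $f_+$ and $f_-$ be the means of $f$ over the two true classes. The *test dilation* of $f$ is
$$
\operatorname{Dil}(f)=\frac{\int|f(x)-f_{y^*(x)}|\,d\mu(x)}{|f_+-f_-|},
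$$
with $\operatorname{Dil}(f)=\infty$ if $f_+=f_-$.

This is the spread of the test features along the classifier, divided by the distance between the class means in that direction. Lower bounds on it also hold for the version with a standard deviation in the numerator.

## 4 The Memorization-Dilation law

### 4.1 Motivation

We begin with an informal picture. Neighboring samples are about $\delta=n^{-1/d}$ apart, so a corrupted label can be fitted by a spike of width $\delta$. Write the sum of all spikes as an infinitely wide network. Its output weights then resemble a Gaussian field over the neurons, with correlation length $\delta$.

Weight decay favors keeping only the neurons at which this field exceeds $\tau$ standard deviations, because that divides the norm by about $\tau$. If $\tau^2=2t\log(1/\eta)$, these neurons are $\delta\eta^{-t/d}$ apart. Their sparsity creates ripples of height $\eta^{1/2-t(d+3)/(2d)}$ throughout the input space.

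The network can make the ripples relatively smaller by moving the classes apart. It must then dig wider wells around the corrupted samples. At dilation $\sigma$, this limits the class distance to about $(\sigma/\eta)^{3/(2d)}$. Setting the ratio of ripple height to class distance equal to $\sigma$ determines $t$. We prove that this strategy works and that no network does better.

### 4.2 The law and its consequences

**Definition 4.1.** The *cost of memorization at dilation $\sigma$* is
$$
R(\sigma)=\inf\big\{\|f\|_V:\ y_if(x_i)\ge1\text{ for all }i,\ \operatorname{Dil}(f)\le\sigma\big\}.
$$

The constant $\kappa^2=\kappa^2(d)\in(0,\infty)$ below is the expected Sobolev energy of the cheapest spike that equals one at the origin and is nonpositive on a Poisson process. Appendix A.3 gives the normalization.

**Theorem 4.2 (MD law).** *Suppose Assumption 3.1 holds. Let $\gamma_*=\frac{d+3}{2d+3}$ and fix $\gamma\in(0,\gamma_*)$. Then, in probability,*
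$$
R(\eta^\gamma)^2=(1+o(1))\,\frac{2\kappa^2\,m\,n^{3/d}}{(1-\gamma/\gamma_*)\log(1/\eta)}.
$$

The exponent $\gamma$ changes the cost only by a constant factor. The matching constants are therefore essential for the next result.

**Theorem 4.3 (LS versus CE).** *Suppose Assumption 3.1 holds and $\log(1/\lambda)/\log n\to\infty$. Fix $\gamma>0$ and $\alpha\in(0,1)$. W.h.p., all global minimizers $f^{CE}$ of $(\mathcal P_0)$ and $f^{LS}$ of $(\mathcal P_\alpha)$ satisfy*
$$
\operatorname{Dil}(f^{LS})\le\eta^{1/2}\log^2n,\qquad \operatorname{Dil}(f^{CE})>\eta^\gamma .
$$
*Both classify every training sample according to its observed label. Both have clean test error at most $\eta^{d/(d+3)}\log^2n$.*

Since $\log n=\eta^{-o(1)}$, the ratio of the two dilations is at least $\eta^{-1/2+o(1)}$. This establishes the conclusion of Nguyen et al. (2023) for trained networks, with an unbounded gap. The gap arises although both losses fit all corrupted labels. The theorem also shows that test error can decay polynomially in $\eta$ while dilation does not.

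## 5 Conclusion

We determined the trade-off between memorization, test dilation and weight norm in two-layer ReLU networks, and used it to separate LS from CE on unseen data.

The results concern global minimizers, two classes, uniform inputs and vanishing noise. They measure dilation by a first moment along the classifier. We do not claim that LS has a smaller test error than CE. Constant noise levels, more classes and deeper networks are not covered by our proofs.

## A Preparation for the proofs

### A.1 Conventions

We condition on which labels are flipped. We may assume $m=(1+o(1))\eta n$ and that the corrupted points are $x_1,\dots,x_m$. The symbol $E$ denotes expectation over these points with the clean points fixed, and $\mathbb E$ denotes expectation over all points. Put
$$
\delta=n^{-1/d},\quad s=\tfrac{d+3}2,\quad R_0=\sqrt m\,\delta^{-3/2}\sim\sqrt\eta\,\delta^{-s},\quad b_x(w)=\big(1+|w\cdot x|/\delta\big)^{-2}.
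$$
Distances and balls $B(x,r)$ refer to the projective space $S/\pm$. Functions on that space are the even functions on $S$.

Given $\gamma$ and a parameter $t\in(0,1)$, put
$$
\sigma=\eta^\gamma,\qquad t_\gamma=1-\gamma/\gamma_*,\qquad\tau=\sqrt{2t\log(1/\eta)},\qquad\Lambda=\eta^{-\varepsilon}.
$$
Here $\varepsilon>0$ is small in terms of $d,\gamma,t$. By Assumption 3.1, $\Lambda$ eventually exceeds every power of $\log n$. We use three kinds of bounds.

- $X\lesssim Y$ hides a constant independent of $n$.
- $X\preceq Y$ means $X\le\Lambda^CY$ for large $n$, where $C$ depends only on $d$.
- $\Gamma$ denotes $\eta^{-C}$, where $C$ depends only on $d$ and may change from line to line.

Only finitely many exponents $C$ occur. We fix $\beta(d)$ so that always $\Gamma\le\delta^{-1/10}$. Bounds on random quantities are understood w.h.p.

Fix a smooth even function $\bar y$ with $|\bar y|\le1$ and $\bar yy^*\ge0$. It vanishes within distance $\eta^4$ of the class boundary, equals $y^*$ beyond distance $2\eta^4$, and satisfies $|\nabla^l\bar y|\lesssim\eta^{-4l}$.

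### A.2 Harmonic analysis

Let $Ta(x)=\frac12\int|w\cdot x|\,da(w)$, where functions are identified with densities with respect to $\mu$. This is the even part of the network with weights $a$. On harmonics of even degree $k$, the eigenvalues of $T$ and of the average over great subspheres (the Funk transform) are constant multiples of
$$
(-1)^{k/2}\frac{\boldsymbol\Gamma(\frac{k-1}2)}{\boldsymbol\Gamma(\frac{k+d+2}2)}\qquad\text{and}\qquad(-1)^{k/2}\frac{\boldsymbol\Gamma(\frac{k+1}2)}{\boldsymbol\Gamma(\frac{k+d}2)},
$$
where $\boldsymbol\Gamma$ is Euler's function (Groemer, 1996). Hence, for even $u$,
$$
\|u\|_V\le\|T^{-1}u\|_1\le\|T^{-1}u\|_2\asymp\|u\|_{H^s}.
$$

Fix a smooth $\Phi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $P_r$ be the multiplier $\Phi(kr)$, and let $Q_r=P_r-P_{2r}$. We round scales to powers of two when needed.

A smooth, compactly supported multiplier in the variable $kr$, constant near zero, has a localized kernel. Its $l$-th derivatives are $\lesssim r^{-d-l}(1+\mathrm{dist}/r)^{-N}$ for every $N$ (Dai & Xu, 2013, Ch. 2). We also use the standard Bernstein and Jackson inequalities for these operators.

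By the eigenvalue formulas, $Q_rT$ is the Funk transform composed with $r^2$ times such a multiplier. The same holds for $Q_rT^{-1}$ with the factor $r^{-d-1}$. Averaging the localized kernel over a great subsphere gives
$$
|Q_rT(x,w)|\lesssim r\Big(1+\frac{|x\cdot w|}r\Big)^{-N},\qquad|\nabla^lQ_rT^{-1}(x,w)|\lesssim r^{-d-2-l}\Big(1+\frac{|x\cdot w|}r\Big)^{-N}.\tag{1}
$$

An *$r$-bump at $x$* is an even function supported in $B(x,O(r))$ whose derivatives of order $l\le2d+4$ are $\lesssim r^{-l}$.

**Lemma A.1.**

(a) *An $r$-bump $u$ at $x$ satisfies $|\nabla^lT^{-1}u(w)|\lesssim r^{-2-l}(1+|w\cdot x|/r)^{-2}$ for $l=0,1$.*

(b) *Let $u$ be even, with $|\nabla^lu|\lesssim Ar^{-l}$ for $l\le2d+4$ and support of measure $\lesssim mr^d$. Then $\|u\|_V\lesssim A\sqrt m\,r^{-3/2}$.*

(c) *Let $\varrho_i=\min(\delta,\min_{j\ne i}\mathrm{dist}(x_i,x_j))$. For any $v_1,\dots,v_n$ there is $u$ with $u(x_i)=v_i$, $\|u\|_V^2\lesssim\sum v_i^2\varrho_i^{-3}$ and $\|u\|_1\lesssim\delta^d\sum|v_i|$.*

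*Proof.* (a) Sum $Q_{r'}T^{-1}u$ over dyadic $r'$. By (1), a scale $r'\ge r$ contributes the claimed bound times $(r/r')^d$. For $r'<r$, move $d+2$ Laplacians from the multiplier onto $u$. This gains $(r'/r)^{2d+4}$ against a loss of at most $(r/r')^{d+3}$.

(b) Interpolate between $L^2$ and $H^{2d+4}$.

(c) Add up disjoint bumps of radii $\varrho_i/3$ and heights $v_i$. Their squared $H^s$ norms are $\lesssim v_i^2\varrho_i^{-3}$. These add up to a factor $2$, also for fractional $s$, because at most two bumps contribute at any pair of points in the Gagliardo seminorm. ∎

### A.3 The local problem

The kernel of $T^2$ at angle $\vartheta$ is
$$
\frac{\sin\vartheta+(\frac\pi2-\vartheta)\cos\vartheta}{2\pi(d+1)}=\frac{\frac\pi2\cos\vartheta+\frac13\vartheta^3+O(\vartheta^5)}{2\pi(d+1)}.\tag{2}
$$
For a finitely supported measure $\nu$ on $\mathbb R^d$ that annihilates affine functions, put
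$$
[\nu]_*^2=\frac1{6\pi(d+1)}\iint|q-q'|^3\,d\nu\,d\nu=c_d\int|\xi|^{-2s}|\hat\nu(\xi)|^2d\xi,\qquad c_d>0.
$$
The Fourier integral is infinite for all other finitely supported $\nu$. Let $[u]$ be the dual norm, so that $[u]^2$ is a multiple of $\int|\xi|^{2s}|\hat u|^2$.

Let $\Pi$ be a Poisson process on $\mathbb R^d$ with intensity $2/\operatorname{vol}(S^d)$. Define
$$
\mathcal E(\Pi)=\inf\big\{[u]^2:u\in C_c^\infty,\ u(0)=1,\ u\le0\text{ on }\Pi\big\},\qquad\kappa^2=\mathbb E\,\mathcal E(\Pi).
$$
The *plain spike* is a fixed radial bump rescaled to radius $\varrho=\min(1,\mathrm{dist}(0,\Pi))$. Its energy is $O(\varrho^{-3})$, which is integrable since $d\ge4$. Thus $\kappa<\infty$.

Call a finite sum $\nu=c_0\delta_0-\sum_{q\in\Pi}c_q\delta_q$ *admissible* if $c_q\ge0$ and $\nu$ annihilates affine functions. In particular, $c_0=\sum c_q$.

**Lemma A.2.** *Almost surely, $\mathcal E(\Pi)=\sup\{2c_0-[\nu]_*^2:\nu\text{ admissible}\}>0$.*

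*Proof.* Almost surely, $0$ is interior to the convex hull of finitely many points of $\Pi$. So a nonzero admissible $\nu$ exists, and scaling it shows that the supremum is positive.

Let $\mathcal E_K$ be the infimum when the constraints on $\Pi$ are imposed only for $|q|\le K$. Lagrange duality for finitely many constraints identifies $\mathcal E_K$ with the supremum over admissible $\nu$ in that ball. It remains to prove $\mathcal E\le\lim_K\mathcal E_K$.

Let $\chi$ be a cutoff supported in the unit ball and equal to one near $0$. For $u\in C_c^\infty$,
$$
|u(q)-u(0)-q\cdot\nabla u(0)|\lesssim[u]\,|q|^{3/2},\qquad[\chi(\cdot/K)u]\lesssim[u]+\frac{|u(0)|}{K^{3/2}}+\frac{|\nabla u(0)|}{K^{1/2}}.\tag{3}
$$
To see this, rescale to $|q|=1$ or $K=1$ and split $\hat u$ at $|\xi|=1$. Since $s-d/2=3/2$, the high part is controlled in $H^s\subset C^1$, and the low part has bounded derivatives of every order at least two.

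Choose $u_K$ feasible for $\mathcal E_K$ with $[u_K]^2\le\mathcal E_K+1/K$. For $K'>K$, the midpoint of $u_K$ and $u_{K'}$ is feasible for $\mathcal E_K$. The parallelogram law then gives $[u_{K'}-u_K]\to0$ as $K\to\infty$. The first bound in (3), applied at the points surrounding $0$, shows that $\nabla u_K(0)$ is bounded.

For $K'$ large enough, $\chi(\cdot/K')u_{K'}=u_K+\chi(\cdot/K')(u_{K'}-u_K)$. This function satisfies all constraints, and its norm is $[u_K]+o(1)$ by (3). ∎

We now transfer the local problem to the sphere. Around $x\in S$, use the coordinates $x[q]=(x+\delta q)/|x+\delta q|$ with $q\in x^\perp$. In these coordinates the clean points, taken modulo sign, converge to $\Pi$ in total variation on bounded sets. Lift $u$ and $\nu$ by
$$
u_x(\pm x[q])=u(q),\qquad\nu_x=\sum_q\nu(\{q\})\,|x+\delta q|\,\delta_{x[q]}.
$$
The measure $\nu_x$ annihilates linear functions. Uniformly over bounded families with bounded supports,
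$$
\delta^{-3}\|T\nu_x\|_2^2\to[\nu]_*^2,\qquad\delta^3\|T^{-1}u_x\|_2^2\to[u]^2.
$$
The first limit follows from (2). For the second, $T^2$ is an elliptic pseudodifferential operator on $S/\pm$, since its eigenvalues form a classical symbol (Taylor, 1981, Ch. XII). Its principal symbol is read off from (2), and $T^{-2}$ has the reciprocal principal symbol.

Fix a large $K=K(\varepsilon)$. For each $x$ we make two choices. They depend only on the clean points in $B(x,K\delta)$, and they are rotation equivariant because the optimizers are unique.

**The spike $u_x$.** Minimize $[u]$ over feasible $u$ supported in $\{|q|\le K\}$ with $C^{2d+4,1}$ norm at most $K$. Use the plain spike instead if it is cheaper or if this class is empty. Put $u_x=0$ if $\varrho<1/\Lambda$. Each $u_x$ is a $\delta$-bump multiplied by a factor $\preceq1$, and $|u_x|\lesssim1$. The bound $O(\varrho^{-3})$ on the energy is uniformly integrable. So for large $K$,
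$$
\kappa_n^2:=\mathbb E\,\delta^3\|T^{-1}u_x\|_2^2\quad\text{converges to a limit in }(0,\kappa^2+\varepsilon].\tag{4}
$$

**The certificate $\nu_x$.** Maximize $2c_0-[\nu]_*^2$ over admissible $\nu$ in $\{|q|\le K\}$ with $c_0\le K$. Let $\bar c$ and $\tilde\kappa^2$ be the Poisson expectations of $c_0$ and $[\nu]_*^2$. For large $K$, Lemma A.2 gives $2\bar c\ge\kappa^2-\varepsilon+\tilde\kappa^2$. Therefore
$$
\bar c/\tilde\kappa\ge\sqrt{\kappa^2-\varepsilon}.\tag{5}
$$
Explicitly, $2T\nu_x(w)=c_0|w\cdot x|-\sum_qc_q|w\cdot(x+\delta q)|$. Convexity and admissibility give
$$
T\nu_x\le0,\qquad|T\nu_x(w)|\lesssim\delta\,\mathbf 1\{|w\cdot x|\le K\delta\},\qquad\operatorname{Lip}(T\nu_x)\lesssim1.\tag{6}
$$

### A.4 Concentration lemmata

Let $p=\lceil\log n\rceil$, and write $\|\cdot\|_{(p)}$ for the $L^p$ norm of a random variable. A bound in this norm holds w.h.p., up to a constant, for $n^{O(1)}$ variables at once. The fields below are Lipschitz on $S$ with constant $n^{O(1)}$, so such bounds hold uniformly on $S$.

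**Lemma A.3.** *Let $X$ be a function of at most $n$ independent points $x_i\sim\mu$. Suppose $X^{(i)}$ does not depend on $x_i$, and let $\Delta_i(x)$ be the value of $X-X^{(i)}$ at $x_i=x$. Then*
$$
\|X-\mathbb EX\|_{(p)}\lesssim p^2\Big\|\Big(\sum_i\int\Delta_i^2\,d\mu\Big)^{1/2}\Big\|_{(p)}+p^2\sup_{i,x}\|\Delta_i(x)\|_{(p)}.
$$

*Proof.* The Doob martingale differences $d_i$ satisfy
$$
\mathbb E[d_i^2\mid\mathcal F_{i-1}]\le\mathbb E\Big[\int\Delta_i^2d\mu\ \Big|\ \mathcal F_{i-1}\Big],\qquad\|d_i\|_{(p)}\le2\sup_x\|\Delta_i(x)\|_{(p)}.
$$
We use two standard inequalities (Burkholder, 1973; Hitczenko, 1990). The first bounds $\|\sum d_i\|_{(p)}$ by $Cp$ times the sum of $\|(\sum\mathbb E[d_i^2|\mathcal F_{i-1}])^{1/2}\|_{(p)}$ and $\|\max|d_i|\|_{(p)}$. The second says that for $V_i\ge0$, the $L^{p/2}$ norm of $\sum\mathbb E[V_i|\mathcal F_{i-1}]$ is at most $Cp$ times that of $\sum V_i$. Finally, $n^{1/p}\le e$. ∎

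Here is a first application. Let $G(x)$ depend only on $x$ and the clean points in $B(x,K\delta)$. Adding a clean point changes $G$ on just one ball. Hence
$$
\Big|\int G\,d\mu-\mathbb E\int G\,d\mu\Big|\preceq\begin{cases}\delta\,(n\delta)^{-1/2}&\text{if }|G(x)|\le b_x(w)\text{ for some }w,\\ n^{-1/2}&\text{if }|G|\le1.\end{cases}\tag{7}
$$

Now fix the clean points and consider a field
$$
Z=\sum_{i\le m}(\zeta_{x_i}-E\zeta_{x_i}),\qquad|\zeta_x(w)|\le\Gamma(m\delta)^{-1/2}b_x(w).\tag{8}
$$
A *band average* is a random variable
$$
Y=\delta^{-1}\int b_{x_0}(w)\,G_w(Z)\,d\mu(w).
$$
Here $x_0$ is fixed, and $G_w$ is a $\Gamma$-Lipschitz function of the values of $Z$ at no more than $\Gamma$ points within distance $\Gamma\delta$ of $w$. We write $D_x$ for the derivative with respect to $Z$ in the direction $\zeta_x$.

**Lemma A.4.**

(a) *Every band average satisfies $\|Y-EY\|_{(p)}\le\delta^{1/4}$.*

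(b) *Suppose also that each $G_w$ has second derivatives bounded by $\Gamma$, and that $EG_w=0$ and $E\nabla G_w=0$. Then $X=\sqrt{m\delta}\,Y$ satisfies*
$$
\|X\|_{(p)}\preceq\Big\|\Big(m\int(D_xX)^2d\mu(x)\Big)^{1/2}\Big\|_{(p)}+\delta^{1/4}.
$$

*Proof.* Two-dimensional marginals of $\mu$ have bounded density. Therefore
$$
\delta^{-1}\int b_{x_0}b_x\,d\mu\lesssim\omega(x):=\min\big(1,\delta/\mathrm{dist}(x,x_0)\big),\qquad\int\omega^2d\mu\lesssim\delta^2.
$$
We apply Lemma A.3, obtaining the $i$-th reduced variable by replacing $Z$ with $Z-\zeta_{x_i}$.

For (a), we have $|\Delta_i(x)|\le\Gamma(m\delta)^{-1/2}\omega(x)$. Since $m\delta^2\ge1$, both terms in Lemma A.3 are at most $\Gamma\delta^{1/2}$.

For (b), Taylor's formula gives $|\Delta_i(x)-D_xX|\le\Gamma(m\delta)^{-1/2}\omega(x)$. This error again contributes at most $\Gamma\delta^{1/2}$. For each fixed $x$, the variable $D_xX$ is itself a band average, by (8). Its mean is zero because $E\nabla G_w=0$. Part (a) thus gives $\|D_xX\|_{(p)}\le\delta^{1/4}$. ∎

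## B Theoretical supports for Theorem 4.2

### B.1 The upper bound

Fix $0<t<t_\gamma$. Call a function *negligible* if its variation norm is $\lesssim R_0\Lambda^{-1/4}$. A sum of $O(\log n)$ negligible functions has norm $o(R_0/\tau)$.

**Step 1. The sum of the spikes.** Put
$$
U=\sum_{i\le m}y^*(x_i)u_{x_i},\qquad\zeta_x=\frac{y^*(x)\,T^{-1}u_x}{\kappa_nR_0}.
$$
With $Z$ as in (8), we have $U=EU+\kappa_nR_0TZ$. Lemma A.1(a) gives $|\nabla^l\zeta_x|\preceq\delta^{-l}(m\delta)^{-1/2}b_x$ for $l=0,1$. So $\|\nabla^lZ(w)\|_{(p)}\preceq\delta^{-l}$ by Lemma A.3.

Schur's test gives $\|\int c(x)u_x\,d\mu(x)\|_{H^l}\preceq\delta^{d-l}\|c\|_2$ for integers $l\le2d+4$. Interpolating to $l=s$ and dualizing yields
$$
m\int\langle\zeta_x,h\rangle^2d\mu(x)\preceq\delta^d\|h\|_2^2.\tag{9}
$$
In particular $\|EU\|_V\preceq\sqrt\eta\,R_0$, so $EU$ is negligible.

By rotation invariance and the definition of $\kappa_n$, we have $\mathbb E\,m\int\zeta_x(w)^2d\mu(x)=1$ for every $w$. Also $m(\int\zeta_x(w)d\mu(x))^2\preceq\delta$. Using (7), we may fix clean points for which $\operatorname{Var}Z(w)=1+O(\delta^{1/2})$ uniformly in $w$. By the Berry–Esseen theorem, $Z(w)$ is then within Kolmogorov distance $O(\delta^{1/2})$ of a standard normal variable $\xi$.

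**Step 2. Keeping the peaks.** Let $F_0$ be odd, smooth and nondecreasing, with bounded derivatives. Let it equal $0$ on $[0,\tau]$ and $1$ on $[\tau+1,\infty)$. Gaussian integration by parts gives $\mathbb EF_0'(\xi)=\mathbb E\,\xi F_0(\xi)\ge\eta^{t+o(1)}$. For $F=F_0/\mathbb EF_0'(\xi)$ we obtain
$$
\mathbb EF'(\xi)=1,\qquad\mathbb E|F(\xi)|\le\frac{\mathbb E\,\xi F(\xi)}\tau=\frac1\tau,\qquad\mathbb EF'(\xi)^2\preceq\eta^{-t}.
$$
These relations and $\mathbb EF(\xi)=0$ hold for $Z(w)$ up to errors $\Gamma\delta^{1/2}$. Define
$$
e=F(Z)-EF(Z)-\big(EF'(Z)\big)Z,\qquad f_1=U+\kappa_nR_0Te.
$$
Then $f_1=EU+\kappa_nR_0T(Z+e)$, and $\|Z+e-F(Z)\|_1\le\Gamma\delta^{1/2}$. The integral $\int|F(Z)|d\mu$ is an average of band averages over $x_0$, so it concentrates by Lemma A.4(a). Hence
$$
\|f_1\|_V\le(1+o(1))\,\kappa_nR_0/\tau.\tag{10}
$$

**Step 3. The size of the ripples.** Let $r_-=\delta\Lambda^{-C_1}$ and $r_+=\delta\eta^{-t/d}\Lambda^{C_1}$, with $C_1=C_1(d)$ large. We split $Te$ at these two scales.

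*Fine scales.* Hölder's inequality with exponent $p$ gives $E\,F'(Z)|\nabla Z|\preceq\delta^{-1}$. By Jackson's inequality, $E\|(I-P_{r_-})(F(Z)-Z)\|_1\preceq r_-/\delta$. Thus $R_0T(I-P_{r_-})e$ is negligible.

*Coarse scales.* Write $k=F'(Z)-EF'(Z)$. For $X=P_{r_+}e(w)$, the increment $\Delta_i(x)$ equals $\langle\zeta_x,P_{r_+}(w,\cdot)k\rangle$, up to an error $\Gamma(m\delta)^{-1/2}\int|P_{r_+}(w,\cdot)||\zeta_x|\,d\mu$. The Efron–Stein inequality and (9) give
$$
EX^2\preceq(\delta/r_+)^d\eta^{-t}+\Gamma/(m\delta).
$$
Thus $R_0TP_{r_+}e$ is negligible.

*Middle scales.* For dyadic $r\in[r_-,r_+)$, let $\rho_r=\kappa_nR_0Q_rTe$. By (1), $X=\rho_r(x_0)$ has the form required in Lemma A.4(b). By (9),
$$
m\int(D_xX)^2d\mu(x)\preceq R_0^2\,\delta^d\int Q_rT(x_0,w)^2k(w)^2d\mu(w).
$$
The last integral is $r^3$ times a band average with mean $\preceq\eta^{-t}$. Both parts of Lemma A.4 now give, for some $C_2=C_2(d)$,
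$$
\|\rho_r\|_\infty\le A_r:=\Lambda^{C_2}\eta^{(1-t)/2}(r/\delta)^{3/2}.\tag{11}
$$
Since $\rho_r$ has degree at most $2/r$, also $|\nabla^l\rho_r|\lesssim A_rr^{-l}$.

**Step 4. Restoring the margin.** Let $\chi_r\in[0,1]$ equal one at all corrupted points, vanish beyond distance $3r$ from them, and satisfy $|\nabla^l\chi_r|\lesssim r^{-l}$. Put
$$
r_\sigma=\delta\Big(\frac\sigma{\eta\Lambda}\Big)^{1/d},\qquad A=\Lambda^{-1}(r_\sigma/\delta)^{3/2}\ge1,
$$
$$
f_2=\bar y-2U+2\sum_r(1-\chi_r)(A_r\bar y-\rho_r)+A(1-\chi_{r_\sigma})\bar y.
$$
Lemma A.1(b) gives
$$
\|\chi_r(A_r\bar y-\rho_r)\|_V\preceq\eta^{(1-t)/2}R_0,\qquad\|A\chi_{r_\sigma}\bar y\|_V\lesssim R_0/\Lambda.
$$
The multiples of $\bar y$ in $f_2$ have norm at most $\Gamma$. Together with Step 3, this shows $\|f_2+2f_1\|_V=o(R_0/\tau)$.

Consider a sample point $x_i$ farther than $2\eta^4$ from the class boundary. If it is clean, then $y^*U\le0$ there, and (11) gives $y_if_2(x_i)\ge1$. If it is corrupted, all factors $1-\chi$ vanish, and
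$$
y_if_2(x_i)=2\sum_{j\le m}u_{x_j}(x_i)-1.
$$
So the shortfall $v_i=(1-y_if_2(x_i))_+$ at such a corrupted point satisfies
$$
v_i\lesssim\mathbf 1\{\text{a clean point lies within }\delta/\Lambda\text{ of }x_i\}+\#\{j\le m,\ j\ne i:\mathrm{dist}(x_i,x_j)\le K\delta\}.
$$
Near the boundary we use $v_i\le\eta^{-1}$, which follows from $A+A_r\preceq\eta^{-3/(2d)}$ and $|U|\lesssim\log n$.

Let $\bar v_i$ denote these upper bounds. Integrating over the distances to the neighbors and using $d\ge4$ gives
$$
\mathbb E\sum_i\bar v_i^2\varrho_i^{-3}\lesssim R_0^2(\Lambda^{3-d}+\eta),\qquad\mathbb E\,\delta^d\sum_i\bar v_i\lesssim\eta.
$$
By Markov's inequality and Lemma A.1(c), there is a negligible function with values $y_iv_i$ and $L^1$ norm at most $\eta\log n$. Adding it to $f_2$ produces $f$ with $y_if(x_i)\ge1$ for every $i$.

**Step 5. The dilation.** Since $mr_\sigma^d\asymp\sigma/\Lambda$,
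$$
\|f-(1+A)y^*\|_1\lesssim A\sigma/\Lambda+A\eta^4+\eta\log n+A_{r_+}.
$$
Moreover $A_{r_+}/(A\sigma)\preceq\eta^{(t_\gamma-t)(d+3)/(2d)}$. For small $\varepsilon$, the right-hand side is therefore $o(A\sigma)$, and $\operatorname{Dil}(f)\le\sigma$. With (4) and (10),
$$
R(\sigma)\le\big(2\sqrt{\kappa^2+\varepsilon}+o(1)\big)R_0/\tau.\tag{12}
$$

### B.2 The lower bound

Fix $t_\gamma<t<1$. Let $f$ have margin at least one and $\operatorname{Dil}(f)\le\sigma$. We may assume $\|f\|_V\le R_0$. All events below depend only on the sample, so the argument covers all such $f$ at once.

**Step 1. Bounding the class means.** Put $M=\max(|f_+|,|f_-|)$, so that $\|f-f_{y^*}\|_1\le2\sigma M$. We claim
$$
M\preceq(\sigma/\eta)^{3/(2d)}.\tag{13}
$$
Choose $r$ with $mr^d=\sigma\Lambda\le1$. Let $\pi_x$ be the uniform measure on the spherical cap of radius $r$ about $x$, with mass $1+O(r^2)$ chosen so that it reproduces linear functions. Then $\delta_x-\pi_x$, applied to the neuron $w$, is $O(r)$ and vanishes unless $|w\cdot x|\le r$.

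Fix a nonzero smooth $\psi\ge0$ supported in the interior of the positive class. Lemma A.3, applied uniformly over neurons, gives
$$
\Big|\sum_{i\le m}\psi(x_i)\langle\delta_{x_i}-\pi_{x_i},f\rangle-m\int\psi(x)\langle\delta_x-\pi_x,f\rangle\,d\mu(x)\Big|\preceq R_0\,r\sqrt{mr}=m(r/\delta)^{3/2}.
$$
Cap averaging is self-adjoint and changes $\psi$ by $O(r^2)$. So the subtracted term is $O(mr^2M)$.

The caps about $x_1,\dots,x_m$ overlap at most $O(\log n)$ times. Hence replacing $f$ by $f_+$ in $\sum\psi(x_i)\langle\pi_{x_i},f\rangle$ costs $O(r^{-d}\sigma M\log n)=o(mM)$. It follows that
$$
\Big|\sum_{i\le m}\psi(x_i)\big(f(x_i)-f_+\big)\Big|\le o(mM)+\Lambda^Cm(r/\delta)^{3/2}.
$$
Here $\sum\psi(x_i)\asymp m$, and $f(x_i)<0$ whenever $\psi(x_i)>0$. This bounds $f_+$ from above. The same argument with $m$ of the clean points bounds it from below. Treating $f_-$ likewise proves (13).

**Step 2. The dual field.** Write $f=f_{\rm even}+v\cdot x$ and put
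$$
g=f_{\rm even}-\tfrac12(f_++f_-)-\tfrac12(f_+-f_-)\bar y.
$$
Since $y^*$ is even, (13) implies that $g=Ta$ for a measure $a$, with
$$
\|a\|_{TV}\le\|f\|_V+\Gamma,\qquad|v|+\|g\|_1\preceq\sigma(\sigma/\eta)^{3/(2d)}.\tag{14}
$$
Place each atom of $\nu_{x_i}$ at the sample point it represents, changing its position by a sign if necessary. The margin constraints give
$$
-\sum_{i\le m}\bar y(x_i)\langle\nu_{x_i},f\rangle\ge2\sum_{i\le m}|\bar y(x_i)|\,c_0(x_i)=(2\bar c-o(1))m,
$$
where the last step uses (7) and the law of large numbers.

We may replace $f$ by $g$ here at a cost $o(m)$. The smooth terms contribute at most $\Gamma\delta^2m$. The linear term is $v$ paired with a weighted sum of sample points. The weights are $O(\log n)$, have absolute sum $O(m)$, and are independent of the signs of the points. That sum therefore has length $\preceq\sqrt m$.

Put $\zeta^0_x=-\bar y(x)T\nu_x/(\tilde\kappa\sqrt m\,\delta^{3/2})$, and let $Z^0$ be the corresponding centered field (8). We have shown
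$$
\Big\langle\sum_{i\le m}\zeta^0_{x_i},\,a\Big\rangle\ge(2\bar c/\tilde\kappa-o(1))R_0.
$$
Centering changes this by $o(R_0)$. Indeed, by (7), $m\int\zeta_x^0d\mu(x)$ is uniformly within $\Lambda^C\sqrt\eta=o(1)$ of its expectation. The operator $\mathcal Kh(x)=\mathbb E\langle\nu_x,h\rangle$ on even functions is a zonal convolution, so it is self-adjoint. Also $|\mathcal K\bar y|\le\Gamma\delta^2$. The expectation thus contributes $O(R_0|\langle\mathcal K\bar y,g\rangle|)=o(R_0)$.

Finally, let $\zeta_x=(P_{\delta/\Lambda}-P_{\Lambda\delta})\zeta_x^0$, with centered field $Z$. By (6) and kernel localization,
$$
|\zeta_x-\zeta_x^0|(w)\lesssim(m\delta)^{-1/2}\Lambda^{-1}\Big(1+\frac{|w\cdot x|}{\Lambda\delta}\Big)^{-2}.
$$
So $Z-Z^0$ has variance $O(1/\Lambda)$, and it is uniformly $o(1)$ by Lemma A.3. Using (5),
$$
\langle Z,a\rangle\ge\big(2\sqrt{\kappa^2-\varepsilon}-o(1)\big)R_0.\tag{15}
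$$

**Step 3. Properties of $Z$.** Rotation invariance and (7) give $m\int\zeta_x^0(w)^2d\mu(x)\le1+o(1)$ uniformly in $w$. The sign condition in (6) gives $\zeta_x^0(w)\zeta_x^0(w')\ge0$. Hence, for all $w,w'$,
$$
\operatorname{Var}Z(w)\le1+o(1),\qquad\operatorname{Var}\big(Z(w)-Z(w')\big)\le2+o(1).
$$
Bernstein's inequality for independent sums yields $\|Z\|_\infty\le\log n$ w.h.p., and
$$
P\big(|Z(w)|\ge\tau-1\big)\le\eta^{t-o(1)},\qquad P\big(|Z(w)-Z(w')|\ge2\tau-3\big)\le\eta^{2t-o(1)}.\tag{16}
$$

Let $W$ be a maximal $r_0$-separated set, where $r_0=\delta/\Lambda^2$, and let $z=Z|_W$. Since $Z$ has degree at most $2\Lambda/\delta$, it varies by $o(1)$ over distances $O(r_0)$. For every $c\in\mathbb R^W$ we also have
$$
m\int\Big(\sum_{w\in W}c_w\zeta_x(w)\Big)^2d\mu(x)\preceq|c|^2.\tag{17}
$$
To see this, let $u=T(P_{\delta/\Lambda}-P_{\Lambda\delta})\sum c_w\delta_w$. Kernel localization and the eigenvalues of $T$ give $\|u\|_2^2\preceq\delta^{2s-d}|c|^2=\delta^3|c|^2$. The left side of (17) is $\lesssim\delta^{-3}\int\sup_{B(x,K\delta)}u^2\,d\mu(x)$. This is $\preceq\delta^{-3}\|u\|_2^2$, because $u=P_{\delta/(2\Lambda)}u$.

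**Step 4. Clipping $Z$.** We construct $h$ with $|Z-h|\le\tau+2$. A peak is removed by a wide shift, and narrower shifts are used only where $Z$ has a very large oscillation.

Put $r_*=\delta\eta^{-t/d}$ and $r_j=4^jr_0$. Let $J$ be the last index with $r_J\le r_*/\Lambda^3$. For $j\le J$, cover $S/\pm$ by a family $\mathcal B_j$ of balls of radius $r_j$ whose doubles have bounded overlap. Choose a subordinate partition of unity by $r_j$-bumps $\varphi_B\ge0$, and put $W_B=W\cap2B$. If $B\in\mathcal B_j$ meets $B'\in\mathcal B_{j+1}$, then $W_B\subset W_{B'}$.

For $z'\in\mathbb R^W$, define
$$
H_B=\big(\max_{W_B}z'-\tau\big)_+-\big(-\min_{W_B}z'-\tau\big)_+,\qquad\theta_B=\min\big\{1,\ (\operatorname{osc}_{W_B}z'-2\tau+1)_+\big\}.
$$
If $\theta_B<1$, the oscillation is below $2\tau$, and so $|z'_w-H_B|\le\tau$ on $W_B$. Add a top level $\mathcal B_{J+1}=\{S\}$ with $\varphi_S=\theta_S=1$.

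To obtain smooth functions of $z$, let $z'$ arise from $z$ by adding independent noise with a smooth density on $[-1,1]$ to each coordinate, then truncating to $[-2\log n,2\log n]$. For intersecting $B\in\mathcal B_j$ and $B'\in\mathcal B_{j+1}$, let $G_{BB'}(z)$ be the average of $(\theta_{B'}-\theta_B)H_B$ over this noise. Then $|G_{BB'}|+\sum_w|\partial_wG_{BB'}|\lesssim\log n$, and the second derivatives are $\lesssim\log n$. Define
$$
h=\sum_{j=0}^J\ \sum_{B\in\mathcal B_j,\,B'\in\mathcal B_{j+1}}G_{BB'}(z)\,\varphi_B\varphi_{B'}.
$$
The value $h(w)$ is an average of the sums $\sum_j(\theta_{B_{j+1}}-\theta_{B_j})H_{B_j}$, over the noise and over chains of sets containing $w$. Along each chain, $\theta$ increases from $0$ to $1$. So each sum is a convex combination of values $H_B$ with $\theta_B<1$. Every $W_B$ in the chain contains the point of $W$ nearest to $w$. This proves $\|Z-h\|_\infty\le\tau+2$.

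For each $G=G_{BB'}$, remove the constant and linear parts by setting
$$
G^\circ=G-EG-\sum_w(E\,\partial_wG)\,z_w,
$$
and define $h^\circ$ accordingly. Both $G$ and $\nabla G$ vanish unless $\max_{W_B}|z|\ge\tau-1$. Since $|W_B|\lesssim\eta^{-t}\Lambda^{-d}$, this event has probability at most $1/\Lambda$ by (16). Hence $\|h-h^\circ\|_\infty\lesssim\Lambda^{-1}\log^3n$, and
$$
\|Z-h^\circ\|_\infty\le\tau+3.\tag{18}
$$

**Step 5. The cost of clipping.** We claim
$$
\|T^{-1}h^\circ\|_\infty\preceq r_*^{-s}.\tag{19}
$$
For $j<J$, the gradient of $G_{BB'}$ vanishes unless $\operatorname{osc}_{W_{B'}}z\ge2\tau-3$. A union bound over pairs and (16) give
$$
E|\nabla G_{BB'}^\circ|^2\preceq(r_j/\delta)^{2d}\eta^{2t}=(r_j/r_*)^{2d}.\tag{20}
$$
The same bound holds for $j=J$, since $r_*\preceq r_J$.

Level $j$ contributes $X=\sum c_{BB'}G_{BB'}^\circ$ to $T^{-1}h^\circ(x_0)$, where $c_{BB'}=T^{-1}(\varphi_B\varphi_{B'})(x_0)$. If $w_B$ is the center of $B$, Lemma A.1(a) gives
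$$
|c_{BB'}|\lesssim r_j^{-2}\big(1+|x_0\cdot w_B|/r_j\big)^{-2},\qquad\sum c_{BB'}^2\lesssim r_j^{-2s}.
$$
Write each summand as its average over $B$. This shows that $\delta^sX$ has the form required in Lemma A.4(b). By (17) and bounded overlap,
$$
m\int(D_xX)^2d\mu(x)\preceq\sum c_{BB'}^2|\nabla G_{BB'}^\circ|^2.
$$
The right side is $r_j^{-2s}$ times a band average, whose mean is controlled by (20). Lemma A.4 yields
$$
\|X\|_{(p)}\preceq r_j^{-s}(r_j/r_*)^d\le r_*^{-s},
$$
because $d\ge s$. Summing the $O(\log n)$ levels proves (19).

### B.3 Finalizing the proof

Combining (14), (18) and (19), we obtain
$$
\langle Z,a\rangle=\langle Z-h^\circ,a\rangle+\langle T^{-1}h^\circ,g\rangle\le(\tau+3)(\|f\|_V+\Gamma)+\Lambda^C\eta^{(t-t_\gamma)(d+3)/(2d)}R_0.
$$
The last term is $o(R_0)$ for small $\varepsilon$. By (15),
$$
R(\sigma)\ge\big(2\sqrt{\kappa^2-\varepsilon}-o(1)\big)R_0/\tau.\tag{21}
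$$
The bound (12) holds for every $t\in(0,t_\gamma)$, and (21) holds for every $t\in(t_\gamma,1)$. In each, $\varepsilon$ is arbitrarily small. Since $\tau^2=2t\log(1/\eta)$ and $R_0^2=mn^{3/d}$, Theorem 4.2 follows. ∎

## C Theoretical supports for Theorem 4.3

### C.1 A sampling inequality

We use the following theorem (Matoušek, 1996; Siegel, 2023, Theorem 1). For every probability measure $a$ on $S^d$ and every $k$, there is a probability measure $a'$ with at most $k$ atoms such that $\|Ta-Ta'\|_\infty\le C(d)k^{-s/d}$.

**Lemma C.1.** *Let $\bar R=3\sqrt{\eta\log n}\,\delta^{-s}$, and let $\mu_n$ be the empirical measure of the inputs. W.h.p., every $g$ with $\|g\|_V\le\bar R$ satisfies*
$$
\|g\|_1\lesssim\int|g|\,d\mu_n+\bar R\delta^s\log n,\qquad\mu(y^*g\le0)\lesssim\mu_n\big(y^*g\le\tfrac12\big)+(\bar R\delta^s)^{d/s}\log n.
$$

*Proof.* Apply the quoted theorem to the positive and negative parts of the weights. Then round the atoms, their masses and the linear part of $g$ to precision $n^{-O(1)}$. For $\bar R\delta^s\le u\le\bar R$, this gives a $(u/4)$-net of the ball in the supremum norm, with log-cardinality $\lesssim(\bar R/u)^{d/s}\log n$.

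Apply the multiplicative Chernoff bound to the sets $\{|g'|>3u/4\}$, for all $g'$ in the net and all dyadic $u$. We get
$$
\mu(|g|>u)\le2\mu_n(|g|>u/2)+C(\bar R\delta^s/u)^{d/s}\log n.
$$
Multiply by $u$ and sum, using $d/s>1$ and $|g|\le\bar R$. This gives the first bound. For the second, take $u=1$ and use the sets $\{y^*g'\le1/4\}$. ∎

### C.2 Label smoothing

Apply Lemma A.1(c) with $v_i=y_i-\bar y(x_i)$. Since $\mathbb E\sum v_i^2\varrho_i^{-3}\lesssim R_0^2$, there is w.h.p. a function $f^\circ$ with $f^\circ(x_i)=y_i$ for all $i$ and $\|f^\circ\|_V\le\bar R/2$.

The loss $\ell_\alpha$ is minimized at $u_\alpha=\log\frac{2-\alpha}\alpha>0$. Its excess over the minimum is $\gtrsim\min\{(u-u_\alpha)^2,1\}$. Comparing $f^{LS}$ with $u_\alpha f^\circ$ gives
$$
\|f^{LS}\|_V\le u_\alpha\bar R/2,\qquad|y_if^{LS}(x_i)-u_\alpha|\lesssim\sqrt{n\lambda\bar R}=o(\eta).
$$
So all observed labels are fitted. The function $g=f^{LS}/u_\alpha-\bar y$ has norm at most $\bar R$, and $\int|g|\,d\mu_n\lesssim\eta$. Lemma C.1 yields
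$$
\|f^{LS}/u_\alpha-y^*\|_1\lesssim\sqrt\eta\,\log^{3/2}n.
$$
Thus $\operatorname{Dil}(f^{LS})\le\sqrt\eta\,\log^2n$ for large $n$.

### C.3 Cross-entropy

Let $R_{\min}$ be the least variation norm of a function with margin one, with no constraint on its dilation. Then $1\le R_{\min}\le\bar R/2$. Put $c=\log(1/\lambda)$. Comparing with $c$ times such a function shows that the optimal objective is at most $\lambda(1+cR_{\min})$. Consequently,
$$
\|f^{CE}\|_V\le1+cR_{\min},\qquad\min_iy_if^{CE}(x_i)\ge c-\log\big(2n(1+cR_{\min})\big)=(1-o(1))c.
$$
So all observed labels are fitted. Dividing $f^{CE}$ by its margin gives a function $f$ with margin one, the same dilation, and $\|f\|_V\le(1+o(1))R_{\min}$.

It suffices to treat $\gamma<\gamma_*$. Theorem 4.2, applied at $\gamma/2$ and at $\gamma$, gives w.h.p.
$$
\|f\|_V\le(1+o(1))R(\eta^{\gamma/2})<R(\eta^\gamma).
$$
By Definition 4.1, $\operatorname{Dil}(f^{CE})>\eta^\gamma$.

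Finally, both $f$ and $f^{LS}/u_\alpha$ have norm at most $\bar R$ and margin above $1/2$ at every clean point. The second bound of Lemma C.1 shows that their clean test errors are $\lesssim\eta+(\eta\log n)^{d/(d+3)}\log n$. For large $n$ this is at most $\eta^{d/(d+3)}\log^2n$, which completes the proof of Theorem 4.3. ∎
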